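\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ring}{\mathcal{L}}
\newcommand{\xs}{x^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}
\title{The Price of Not Knowing the Network:\\ A Sharp Speed--Stability Trade-off for Linear Push Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
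We ask how fast agents can minimize a sum of smooth strongly convex functions if their algorithm must remain stable on directed networks for which it was not tuned. We answer this for linear methods on regular graphs of degree at least two. In such methods all agents use the same data-independent coefficients and see only the sum of their incoming messages; momentum, time-varying coefficients and exact local solves are allowed. Suppose that, on quadratics with condition number $\kappa$, a method must have error $\eps\le e^{-4}$ on one undirected graph $\G$ with spectral gap $\gamma$, and error at most $S\ge1$ on every strongly connected regular digraph of the same degree. The least number of communication rounds is then
\[
\Theta\Big(\frac{\kappa}{\gamma}\cdot\frac{\log^2(1/\eps)}{\log(S/\eps)}\Big),
\]
provided that $\log(S/\eps)\le c_\G\sqrt\kappa\log(1/\eps)$, where $c_\G>0$ depends only on $\G$. For large $\kappa$, stability therefore squares the accelerated complexity $\sqrt{\kappa/\gamma}$. We also give a first-order method that attains the stable end of this trade-off for $\eps\le1/\kappa$. It has the message format of Asynchronous Gradient-Push and uses no global information about the network or the delays. Under bounded asynchrony it converges linearly to the exact minimizer on every strongly connected digraph, in time polynomial in $\kappa$, the delay bound and the hitting time of the graph.
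\end{abstract}

\section{Introduction}

Consider $n$ agents that cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is private to agent $i$, is $\mu$-strongly convex, and has an $M$-Lipschitz gradient. Write $\kappa=M/\mu$ and let $\xs$ be the minimizer.

The Asynchronous Gradient-Push method (AGP) of Assran and Rabbat~\cite{AR} demands little of the system that runs it. Links may be one-way, nobody waits, and an agent needs only its out-degree and the sum of the messages in its buffer. The guarantees demand more. They require a step-size that is exponentially small in the product of $n$ and the delay bound, and with unequal update rates they reach only a neighborhood of $\xs$. Assran and Rabbat close by asking for accelerated, quasi-Newton and dual methods in the same model, with convergence rates.

Behind these questions is a more basic one. Can a single algorithm be run safely on any directed network, and also be fast when the network turns out to be good? We show that a first-order method can be safe and exact. We also show that, among linear methods on regular graphs, safety excludes acceleration, and we determine how much speed each amount of instability buys.

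\subsection{Asynchronous Dual-Push}

The safe method is Algorithm~\ref{alg}, which we call Asynchronous Dual-Push (ADP). It keeps the gossip phase of AGP and changes the local computation. Put
\[
h_i(u)=\frac2\mu f_i(u)-\frac12\norm{u}^2,\qquad K=2\kappa .
\]
Agent $i$ sends a fixed fraction $P_{ij}$ of its variables to each out-neighbor $j$ and keeps the fraction $P_{ii}$. Each activation costs one new gradient, and each message is one vector and one scalar. The agent never divides by its push-sum weight $y_i$ alone, so small weights cause no instability.

\begin{algorithm}[h]
\caption{Asynchronous Dual-Push at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State $u_i\gets0$,\quad $x_i\gets-\nabla h_i(0)$,\quad $y_i\gets1$ \Comment{$u_i$ estimates $\xs$}
\Loop
\State $u^+\gets(Ku_i+x_i)/(K+y_i)$ \Comment{Local computation}
\State $x_i\gets x_i-\big(\nabla h_i(u^+)-\nabla h_i(u_i)\big)$,\quad $u_i\gets u^+$
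\State Send $P_{ij}\,(x_i,y_i)$ to each out-neighbor $j$ \Comment{Gossip}
\State $(x_i,y_i)\gets P_{ii}\,(x_i,y_i)+{}$sum of the messages in the receive-buffer
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}

\subsubsection*{Asynchronous Optimization over Directed Graphs}
Push-sum is due to Kempe, Dobra and Gehrke~\cite{KDG}, and subgradient-push to Nedi\'c and Olshevsky~\cite{NO}. Spiridonoff, Olshevsky and Paschalidis~\cite{SOP} treat noisy gradients and lost messages. Tian, Sun and Scutari~\cite{TSS} and Zhang and You~\cite{ZY} obtain exact linear convergence by gradient tracking. Their methods send two vectors, their admissible step-sizes depend on the network and the delays, and their worst-case constants are exponential.

The closest predecessor of ADP is the work of Pang~\cite{P1,P2}. He interprets push-sum as dual ascent and derives asynchronous methods for digraphs that converge linearly. The energy in Lemma~\ref{lem:energy} comes from this dual viewpoint. Replacing a dual step by a gradient at an averaged point is an idea of Lan and Zhou~\cite{LZ}, used on undirected networks in~\cite{HBM}. What we add is the polynomial rate under asynchrony and the proof of optimality in the synchronous case.

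\subsubsection*{Optimal Rates and Robustness}
On undirected graphs, $O(\sqrt{\kappa/\gamma}\log(1/\eps))$ rounds suffice, and this is optimal in the worst case~\cite{Sca,KSR}. NIDS~\cite{LSY} has a network-independent step-size and needs $O((\kappa+1/\gamma)\log(1/\eps))$ rounds, but it assumes a symmetric mixing matrix. On digraphs, synchronous acceleration is possible with parameters tuned to the network~\cite{SSPY}.

For a single machine, conflicts between acceleration and robustness are known for inexact gradients~\cite{DGN}, sector-bounded gradients~\cite{LS} and algorithmic stability~\cite{AK}. Lower bounds for linear iterations have been proved with polynomials~\cite{ASS} and with complex interpolation~\cite{UPS}. In our setting the functions are fixed quadratics and all computations are exact. Only the network is uncertain. We are not aware of an earlier lower bound that quantifies the cost of this uncertainty.

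\subsection{Contributions and Paper Organization}

Our main result, Theorem~\ref{th:trade}, is the trade-off displayed in the abstract. Its two bounds match up to absolute constants on \emph{every} connected undirected regular graph of degree at least two, in the stated range of parameters. It has three consequences for linear methods on such a graph when $\kappa$ is large.
\begin{itemize}
\item A method whose error stays bounded on all digraphs of the same degree needs order $(\kappa/\gamma)\log(1/\eps)$ rounds. Even the additive complexity $\kappa+1/\gamma$ is out of reach.
\item A method that attains the accelerated complexity has error $\eps^{-\Omega(\sqrt\kappa)}$ on a directed network whose size is proportional to its running time.
\item A method with fixed coefficients whose rate exceeds a constant multiple of $\gamma/\kappa$ is exponentially unstable on some directed network (Theorem~\ref{th:fixed}).
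\end{itemize}
Thus linear acceleration in the model of~\cite{AR} requires knowledge of the network, even without asynchrony. Theorem~\ref{th:adp} shows that exact linear convergence does not require it, even under bounded asynchrony and for non-quadratic functions.

The lower bound rests on two observations. A directed ring with rotating Hessians can simulate any unitary matrix in place of the gossip matrix. On the good network, rotating the Hessians through \emph{imaginary} angles of order $\kappa^{-1/2}$ makes the problem singular, yet it increases the norm of the gossip matrix by only $O(\gamma/\kappa)$. The three-lines theorem combines the two.

Sec.~\ref{sec:model} gives the model. Secs.~\ref{sec:adp} and~\ref{sec:trade} state the results, Sec.~\ref{sec:analysis} proves them, and Sec.~\ref{sec:concl} discusses their limits.

\section{System Model}\label{sec:model}

\subsection{Communication}
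The agents are the vertices of a fixed digraph $\G$ without loops. The \emph{splitting matrix} $P$ is row-stochastic, and $P_{ij}>0$ exactly when $i=j$ or $i\to j$. The uniform splitting of~\cite{AR} is one choice. In \emph{lazy splitting}, an agent keeps one half and divides the rest equally.

When $\G$ is strongly connected, let $\pi$ be the stationary distribution of $P$. Let $m_{ji}$ be the expected number of steps that the chain $P$ takes to reach $i$ from $j$, with $m_{ii}=0$, and put $B=1+\lceil\max_{i,j}m_{ji}\rceil$. The first-step equations and the formula for the mean return time give
\begin{equation}\label{eq:hit}
\sum_l P_{jl}m_{li}-m_{ji}=\frac{\bm 1\{j=i\}}{\pi_i}-1,\qquad \frac1{\pi_i}\le B .
\end{equation}
If every in-degree equals the corresponding out-degree, then $B=O(n^3)$ for uniform or lazy splitting. Indeed, \eqref{eq:hit} gives $m_{ji}\le1/(\pi_iP_{ij})=O(n^2)$ for each edge $i\to j$, and these bounds add along paths. On unbalanced digraphs $B$ can be exponential in $n$.

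\subsection{Delays}
We use the discrete-time model of~\cite{AR}. At index $k=0,1,\dots$, an arbitrary set of \emph{active} agents executes lines 3--5 of Algorithm~\ref{alg} and keeps its own share. Some pending messages are then added to the variables of their recipients. No message is lost. The execution is \emph{synchronous} if all agents are always active and every message is added at the index at which it is sent.

\begin{assumption}[Connectivity and bounded delays]\label{as:comm}
The digraph is strongly connected. Each agent is active at least once in any $\overline\tau^{\rm proc}$ consecutive indices. A message sent at index $k$ is added by the end of index $k+\overline\tau^{\rm msg}$. We write $\tau=\overline\tau^{\rm proc}+\overline\tau^{\rm msg}$.
\end{assumption}

\subsection{Regular Networks}
Fix $\Delta\ge2$. A \emph{$\Delta$-regular network} is a strongly connected digraph in which all in-degrees and out-degrees equal $\Delta$. It is \emph{undirected} if the reverse of each edge is an edge. Its gossip matrix has entries $W_{ij}=\bm 1\{j\to i\}/\Delta$ and is doubly stochastic. Its spectral gap $\gamma\in(0,2]$ is one minus the second largest eigenvalue of $(W+W^\top)/2$.

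The \emph{layered ring} $\Ring_N$, for $N\ge3$, has $N$ layers of $\Delta$ agents arranged in a cycle. Each agent sends to every agent in the next layer. It is a $\Delta$-regular network.

\section{Asynchronous Dual-Push}\label{sec:adp}

Let $u_i[k]$ be the estimate of agent $i$ at the start of index $k$. Define
\[
e[k]^2=\frac1n\sum_i\norm{u_i[k]-\xs}^2,\qquad R^2=\frac1{n\mu^2}\sum_i\norm{\nabla f_i(0)}^2 .
\]
Strong convexity gives $e[0]=\norm{\xs}\le R$. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\begin{theorem}[Stability and convergence of ADP]\label{th:adp}
Let each $f_i$ be $\mu$-strongly convex with $M$-Lipschitz gradient.
\begin{enumerate}
\item[(a)] On every digraph and in every execution, $e[k]\le3R$ for all $k$.
\item[(b)] Under Assumption~\ref{as:comm},
\begin{equation}\label{eq:rate}
e[k]\le6\sqrt\kappa\,R\exp\big(-k/(2\Gamma)\big)
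\end{equation}
with $\Gamma=\lceil C(\kappa+n\tau)\tau^2B^2\rceil$.
\item[(c)] In the synchronous execution on a regular network with lazy splitting, \eqref{eq:rate} holds with $\Gamma=\lceil20\kappa/\gamma\rceil$.
\end{enumerate}
\end{theorem}

The algorithm is the same in all three parts, and it does not use $n$, $\tau$, $B$ or $\gamma$. Its limit is the minimizer of~\eqref{eq:problem}, however the update rates vary within Assumption~\ref{as:comm}.

\section{The Speed--Stability Trade-off}\label{sec:trade}

\subsection{Formulation of Linear Methods}
We now consider synchronous executions on $\Delta$-regular networks. An \emph{instance} consists of a dimension $d$ and quadratics
\[
f_i(x)=\tfrac12x^\top H_ix-b_i^\top x,\qquad I\preceq H_i\preceq\kappa I,\qquad\norm{b_i}\le1 .
\]
Then $\norm{\xs}\le R\le1$. Write $\bm H=\diag(H_1,\dots,H_n)$ and $\bm W=W\otimes I_d$, and let $\bm b$ stack the vectors $b_i$.

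\begin{definition}[Linear method]\label{def:lin}
A \emph{$k$-round linear method} is a finite sum $p(\bm H,\bm W)$ of words
\[
\varphi_0(\bm H)\,\bm W\,\varphi_1(\bm H)\cdots\bm W\,\varphi_l(\bm H),\qquad 0\le l\le k,
\]
where the $\varphi_j$ are arbitrary real functions on $[1,\kappa]$. On any $\Delta$-regular network and any instance, it outputs $(u_1,\dots,u_n)=p(\bm H,\bm W)\bm b$. Its error $\err_p(\G)$ is the supremum of $(\frac1n\sum_i\norm{u_i-\xs}^2)^{1/2}$ over all instances on $\G$.
\end{definition}

Consider an algorithm that starts from zero, sums incoming vectors at most $k$ times, and forms linear combinations with data-independent coefficients common to all agents. Between communications it may evaluate any number of local gradients, proximal maps, conjugate-function gradients or local Newton steps. By induction on these operations, it is a $k$-round linear method. Its memory and the number of vectors per message are unrestricted, and its coefficients may vary with time.

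Push-sum weights are identically one in this setting. Hence the class contains the synchronous forms of AGP and ADP, as well as gradient tracking, NIDS, and the accelerated methods of~\cite{Sca,KSR}, each with its parameters fixed. It does not contain methods that use agent identifiers, transmit Hessians, or choose coefficients from the data.

\begin{definition}[Round complexity with a stability constraint]
Let $k^\star(\G,\kappa,\eps,S)$ be the least $k$ for which some $k$-round linear method $p$ has $\err_p(\G)\le\eps$ and $\err_p(\G')\le S$ for every $\Delta$-regular network $\G'$.
\end{definition}

The method may be designed specifically for $\G$. It is not asked to solve the problem on other networks: the output $0$ already has error at most $1$.

\subsection{Main Results for Linear Methods}

\begin{theorem}[Speed--stability trade-off]\label{th:trade}
For every $\Delta$-regular network $\G$ there is $c_\G\in(0,1/16]$ such that the following holds whenever
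\begin{equation}\label{eq:range}
0<\eps\le e^{-4},\qquad S\ge1,\qquad\log(S/\eps)\le c_\G\sqrt\kappa\,\log(1/\eps).
\end{equation}
\begin{enumerate}
\item[(a)] If $\G$ is undirected, then
\[
c_1\,\frac\kappa\gamma\,\frac{\log^2(1/\eps)}{\log(S/\eps)}\ \le\ k^\star(\G,\kappa,\eps,S)\ \le\ c_2\,\frac\kappa\gamma\,\frac{\log^2(1/\eps)}{\log(S/\eps)},
\]
where $c_1,c_2>0$ are absolute constants. For undirected Cayley graphs of abelian groups, such as cycles, tori, hypercubes and complete graphs, one can take $c_\G=1/272$.
\item[(b)] For directed $\G$, the lower bound holds with $c_1/\gamma$ replaced by a positive constant that depends only on $\G$.
\end{enumerate}
The lower bounds apply to a $k$-round method even if error at most $S$ is required only on $\Ring_{2k+4}$, and only for Hessians with eigenvalues in $\{1,\kappa\}$.
\end{theorem}

Condition~\eqref{eq:range} implies $\kappa\ge c_\G^{-2}$. We have not optimized the constants. The next two corollaries describe the two ends of the trade-off.

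\begin{corollary}[Optimality of ADP]\label{cor:opt}
Let $\G$ be an undirected regular network, $\kappa\ge4c_\G^{-2}$, $\eps\le1/\kappa$ and $3\le S\le1/\eps$. Then $k^\star=\Theta((\kappa/\gamma)\log(1/\eps))$, and synchronous ADP with lazy splitting attains this order.
\end{corollary}

\begin{corollary}[Cost of acceleration]\label{cor:acc}
Let $\G$ be an undirected regular network, $\eps\le e^{-4}$ and $A>0$. Put $c=\min\{c_\G,c_1/(2A)\}$ and let $\kappa\ge c^{-2}$. If a $k$-round linear method has $\err_p(\G)\le\eps$ with $k\le A\sqrt{\kappa/\gamma}\log(1/\eps)$, then
\[
\err_p(\Ring_{2k+4})>\eps^{\,1-c\sqrt\kappa}.
\]
\end{corollary}

For methods with fixed coefficients, no uniform error bound needs to be assumed. Such a method has a state $s_i\in\R^m\otimes\R^d$, whose first $d$-vector is the output, and it iterates
\begin{equation}\label{eq:fixed}
s_i[k+1]=\mathsf A(H_i)s_i[k]+\mathsf B(H_i)\sum_jW_{ij}s_j[k]+\mathsf c(H_i)b_i,\qquad s_i[0]=\mathsf c_0(H_i)b_i .
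\end{equation}
Here $\mathsf A(h),\mathsf B(h)\in\R^{m\times m}$ and $\mathsf c(h),\mathsf c_0(h)\in\R^m$ are arbitrary functions of $h\in[1,\kappa]$. They act through the spectral projections $\Pi_h$ of $H$; for example, $\mathsf A(H)=\sum_h\mathsf A(h)\otimes\Pi_h$.

\begin{theorem}[Fast methods with fixed coefficients are unstable]\label{th:fixed}
Let $\G$ be an undirected regular network and $\kappa\ge4c_\G^{-2}$. Suppose that the error of~\eqref{eq:fixed} on $\G$ is $O(e^{-\rho k})$ as $k\to\infty$, with $\rho>2\gamma/(c_1\kappa)$. Then, for some instance on some layered ring, the iteration matrix of~\eqref{eq:fixed} has spectral radius greater than one.
\end{theorem}

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}

Each $h_i$ is $1$-strongly convex and has a $K$-Lipschitz gradient. A \emph{packet} is either an agent's pair $(x_i,y_i)$ or a pending message. Packet $\alpha$ has weight $y_\alpha>0$ and value $z_\alpha=x_\alpha/y_\alpha$. Algorithm~\ref{alg} preserves the identities
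\begin{equation}\label{eq:inv}
\sum_\alpha y_\alpha=n,\qquad\sum_\alpha x_\alpha+\sum_i\nabla h_i(u_i)=0 .
\end{equation}

Fix a reference point $o\in\R^d$ and measure all variables from it. That is, replace $u_i$ by $u_i-o$ and $x_\alpha$ by $x_\alpha-y_\alpha o$. The updates keep their form, with $h_i$ replaced by
\[
E_i(u)=h_i(o+u)-h_i(o)-\ip{\nabla h_i(o)}u .
\]
Write $E_i=E_i(u_i)$, $\lambda_i=\nabla E_i(u_i)$ and $D_i=E_i^*(\lambda_i)$, where $E_i^*$ is the convex conjugate. Put $\sigma_i=D_i+E_i=\ip{\lambda_i}{u_i}$. Smoothness and strong convexity give
\begin{equation}\label{eq:breg}
2\min\{D_i,E_i\}\ge\max\{\norm{u_i}^2,\ \norm{\lambda_i}^2/K\}.
\end{equation}
Define the energy and its decrease by
\[
V=\frac12\sum_\alpha y_\alpha\norm{z_\alpha}^2+\sum_iD_i,\qquad \mathcal D[k]=V[k]-V[k+1].
\]

A superscript $+$ denotes the value at index $k+1$. For an agent that is active at index $k$, let
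\[
w_i=y_i,\qquad\delta_i=u_i^+-u_i,\qquad g_i=\lambda_i^+-\lambda_i,\qquad a_i=x_i-g_i .
\]
Thus $(a_i,w_i)$ is the pair that the agent splits. For inactive agents these four quantities are zero, and terms with $w_i$ in a denominator are omitted. Line 3 of the algorithm says that
\begin{equation}\label{eq:step}
K\delta_i=w_i(z_i-u_i^+)=a_i+g_i-w_iu_i^+ .
\end{equation}
At the end of index $k$, some packets are merged by addition. Let $J[k]$ be the sum, over these packets, of the weight times the squared distance from the packet's value to the value of the merged packet.

\begin{lemma}\label{lem:energy}
For every reference point and every execution,
\begin{align}
2\mathcal D[k]&\ge J[k]+\sum_i\frac{\max\{\norm{g_i}^2,K\norm{\delta_i}^2\}}{w_i},\label{eq:diss}\\
K(E_i^+-E_i)+w_i\sigma_i^+&\le\ip{\lambda_i^+}{a_i+g_i}.\label{eq:primal}
\end{align}
\end{lemma}
\begin{proof}
A local step changes the energy of the agent's packet by $-\ip{g_i}{z_i}+\norm{g_i}^2/(2w_i)$. Convexity of $E_i^*$ gives $D_i^+-D_i\le\ip{g_i}{u_i^+}$. By~\eqref{eq:step} and the co-coercivity inequality $\norm{g_i}^2\le K\ip{g_i}{\delta_i}$, the total change is at most
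\[
-\frac K{w_i}\ip{g_i}{\delta_i}+\frac{\norm{g_i}^2}{2w_i}\le-\frac K{2w_i}\ip{g_i}{\delta_i}.
\]
Also $\ip{g_i}{\delta_i}\ge\norm{\delta_i}^2$. Splitting preserves $V$, and merging lowers it by $J[k]/2$. This proves~\eqref{eq:diss}. For~\eqref{eq:primal}, substitute~\eqref{eq:step} into $E_i^+-E_i\le\ip{\lambda_i^+}{\delta_i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:adp}}

\subsubsection*{Part (a)}
Take $o=0$. Then $V[0]=2nR^2$. By~\eqref{eq:breg} and~\eqref{eq:diss}, $\sum_i\norm{u_i[k]}^2\le2V[0]=4nR^2$. Hence $e[k]\le2R+\norm\xs\le3R$.

\subsubsection*{A reduction for parts (b) and (c)}
From now on $o=\xs$. Let $\bar z=\frac1n\sum_\alpha x_\alpha$ and $Q=\sum_\alpha y_\alpha\norm{z_\alpha-\bar z}^2$. Then
\begin{equation}\label{eq:mean}
\sum_i\lambda_i=-n\bar z,\qquad\sum_iw_i\norm{a_i/w_i-\bar z^+}^2\le Q^++J .
\end{equation}
The identity follows from~\eqref{eq:inv} and $\sum_i\nabla h_i(\xs)=-n\xs$. The inequality holds because $Q^++J$ is the value of $Q$ just after the local steps. Put
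\[
U=V+\sum_iE_i=\frac Q2+\frac n2\norm{\bar z}^2+\sum_i\sigma_i .
\]
It suffices to prove that
\begin{equation}\label{eq:tail}
\sum_{l\ge k}U[l]\le\Gamma\,U[k]\qquad\text{for all }k.
\end{equation}
Indeed, the tail sums then contract by a factor $1-1/\Gamma$ at each index. Since $V$ is nonincreasing, for $k\ge\Gamma$ we obtain
\[
\Gamma V[k]\le\sum_{l\ge k-\Gamma}U[l]\le\Gamma e^{1-k/\Gamma}U[0].
\]
The resulting bound on $V[k]$ is trivial for $k<\Gamma$. Finally, $U[0]\le(\frac92+K)nR^2$ and $ne[k]^2\le2V[k]$, which gives~\eqref{eq:rate}.

\subsubsection*{Part (c)}
Here $w_i=1$, and gossip multiplies $(a_i)$ by $(I+W)/2$. On vectors with mean zero, this matrix has squared norm at most $1-\gamma/2$. Therefore
\[
Q^+\le\sum_i\norm{a_i-\bar z^+}^2\le 2J/\gamma.
\]
Sum~\eqref{eq:primal} over $i$ and use~\eqref{eq:mean}, \eqref{eq:breg} and~\eqref{eq:diss}:
\begin{align*}
K\sum_i(E_i^+-E_i)+\sum_i\sigma_i^++n\norm{\bar z^+}^2
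&\le\sum_i\ip{\lambda_i^+}{a_i-\bar z^++g_i}\\
&\le\frac12\sum_i\sigma_i^++K\sum_i\big(\norm{a_i-\bar z^+}^2+\norm{g_i}^2\big)\\
&\le\frac12\sum_i\sigma_i^++\frac{4K}\gamma\mathcal D .
\end{align*}
Thus $U^+\le2K\sum_i(E_i-E_i^+)+(8K+2)\mathcal D/\gamma$. Telescoping proves~\eqref{eq:tail} with the constant $1+(8K+2)/\gamma\le20\kappa/\gamma$.

\subsubsection*{Part (b)}
We prove~\eqref{eq:tail} at $k=0$. The argument allows pending messages at the start and uses the initialization only through~\eqref{eq:inv}, so it applies at every index. Put $T=2\tau B$, $\nu_i=n\pi_i$ and $\mathcal D_T[k]=V[k]-V[k+T]$. The \emph{window} at $k$ consists of the indices $k,\dots,k+T-1$. Note that $\sum_k\mathcal D_T[k]\le TV[0]$.

\emph{Step 1: flow identities.}
A packet is \emph{addressed} to $j$ if it is held by $j$ or is on its way to $j$. Let $q_j$ be $\lambda_j$ plus the sum of the $x_\alpha$ addressed to $j$. Regardless of the delays, $q_j^+=q_j-a_j+\sum_la_lP_{lj}$. With $r_i=\frac1n\sum_jm_{ji}q_j$, equation~\eqref{eq:hit} gives
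\begin{equation}\label{eq:flow}
\frac{a_i}{\nu_i}=\frac1n\sum_ja_j+r_i^+-r_i .
\end{equation}
The same identity holds for the weights $w_i$, with $r_i$ replaced by a number in $[0,B]$.

Fix the execution and place a random token in packet $\alpha$ with probability $y_\alpha/n$. At each split, let it follow a share chosen in proportion to its weight. At all later stages, the probability that it lies in a given packet is that packet's weight divided by $n$. The agents at which it is split form a Markov chain with matrix $P$. It is split at least once every $\tau$ indices, and so at least $2B$ times in a window. The weight version of~\eqref{eq:flow} and the bound $w_i\le n$ now give, for every window,
\begin{equation}\label{eq:window}
\nu_iB\le\sum_lw_i[l]\le nT .
\end{equation}
By Cauchy--Schwarz and~\eqref{eq:diss}, with sums over the window at $k$,
\begin{equation}\label{eq:move}
\sum_i\Big(\sum_l\norm{g_i[l]}\Big)^2\le2nT\mathcal D_T[k],\qquad
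K\sum_i\Big(\sum_l\norm{\delta_i[l]}\Big)^2\le2nT\mathcal D_T[k].
\end{equation}

\emph{Step 2: disagreement.}
Start the token at index $k$ and fix an agent $j$. Conditionally on its initial packet $\alpha$, the token is split at $j$ during the window with probability at least $1/2$, by Markov's inequality. On that event,
\[
\norm{z_\alpha[k]-u_j[k]}\le\Xi_1+\Xi_2+\sum_l\norm{\delta_j[l]} .
\]
Here $\Xi_1$ is the total distance traveled by the token's value during the window, and $\Xi_2^2$ is the sum of $\norm{z_i-u_i^+}^2$ over the token's splits in the window.

The value changes at most twice per index, once in a local step and once in a merge. So~\eqref{eq:diss} gives $n\E\Xi_1^2\le4T\mathcal D_T[k]$. By~\eqref{eq:step} and~\eqref{eq:diss}, $n\E\Xi_2^2\le2K\mathcal D_T[k]$. Square the last display, take expectations, average over $j$ and use~\eqref{eq:move}. This yields
\begin{equation}\label{eq:dis}
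Q[k]\le\frac1n\sum_j\sum_\alpha y_\alpha[k]\,\norm{z_\alpha[k]-u_j[k]}^2\le C(K+nT)\mathcal D_T[k].
\end{equation}
Since $\norm{u_j}^2\le\sigma_j$, it follows that
\begin{equation}\label{eq:Usig}
U[k]\le2\sum_i\sigma_i[k]+C(K+nT)\mathcal D_T[k].
\end{equation}

\emph{Step 3: replacing time by flow.}
A nonnegative function $f$ with $L$-Lipschitz gradient satisfies $\norm{\nabla f}^2\le2Lf$. Hence $\sqrt{2E_i^*}$ is $1$-Lipschitz and $\sqrt{2E_i}$ is $\sqrt K$-Lipschitz. For $l$ in the window at $k$, this gives
\[
\sigma_i[k]\le2\sigma_i[l+1]+\norm{\lambda_i[l+1]-\lambda_i[k]}^2+K\norm{u_i[l+1]-u_i[k]}^2 .
\]
For $N\ge T$ define
\[
X=\sum_{k<N}\sum_i\frac{w_i[k]}{\nu_i}\sigma_i[k+1],\qquad\Sigma=TU[0]+\sum_{k\le N-T}U[k].
\]
Average the preceding inequality over $l$ with weights proportional to $w_i[l]$. Apply~\eqref{eq:window}, \eqref{eq:move} and~\eqref{eq:Usig}, and sum over $k\le N-T$. Since $4T/B=8\tau$,
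\begin{equation}\label{eq:SX}
\Sigma\le8\tau X+C(K+nT)T\,U[0].
\end{equation}

\emph{Step 4: bounding $X$.}
Divide~\eqref{eq:primal} by $\nu_i$ and sum over $i$ and $k<N$. Use $1/\nu_i\le B$, \eqref{eq:flow}, \eqref{eq:mean}, and
\[
\ip{\lambda_i^+}{g_i}\le\frac{w_i\sigma_i^+}2+\frac{K\norm{g_i}^2}{2w_i}.
\]
We obtain
\begin{equation}\label{eq:X}
\frac X2\le KB\,U[0]-\sum_{k<N}\sum_i\ip{\bar z^+}{a_i}+\sum_{k<N}\sum_i\ip{\lambda_i^+}{r_i^+-r_i}.
\end{equation}
The inequality $-\ip{z}{z'}\le\norm{z-z'}^2/4$, with~\eqref{eq:mean} and~\eqref{eq:dis}, bounds the middle term by $C(K+nT)TU[0]$.

Summation by parts turns the last term into
\[
\sum_i\big(\ip{\lambda_i[N]}{r_i[N]}-\ip{\lambda_i[0]}{r_i[0]}\big)-\sum_{k<N}\sum_i\ip{g_i}{r_i}.
\]
By Cauchy--Schwarz, \eqref{eq:breg} and~\eqref{eq:diss},
\[
\sum_i\norm{\lambda_i}\le\sqrt{2nKV},\qquad\norm{r_i}\le2B\sqrt{KV/n},\qquad\sum_i\norm{g_i}\le\sqrt{2n\mathcal D}.
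\]
Also $\sum_{k<N}V[k]\le\Sigma$ and $\sum_k\mathcal D[k]\le U[0]$. So the last term of~\eqref{eq:X} is at most $6KBU[0]+3B\sqrt{KU[0]\Sigma}$.

Substituting into~\eqref{eq:SX} gives
\[
\Sigma\le C\tau(K+nT)T\,U[0]+CT\sqrt{KU[0]\,\Sigma}.
\]
Hence $\Sigma\le C(K+n\tau)T^2U[0]$. Letting $N\to\infty$ proves~\eqref{eq:tail}.\qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{th:trade}}

The first lemma turns stability on one directed network into a bound for arbitrary complex matrices in place of $\bm W$. Matrix norms are spectral norms.

\begin{lemma}\label{lem:ring}
Let $p$ be a $k$-round linear method whose error on $\Ring_{2k+4}$ is at most $S\ge1$ for all instances with Hessian eigenvalues in $\{1,\kappa\}$. Let $H_0$ be diagonal with entries in $\{1,\kappa\}$. Let $\Theta$ be a complex matrix of the same size with $\norm\Theta\le\varrho$, where $\varrho\ge1$. Then
\[
\norm{p(H_0,\Theta)}\le3S\varrho^k .
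\]
\end{lemma}
\begin{proof}
First let $\Theta=O$ be real orthogonal, and let $b$ be a unit vector. For $0\le j<2k+4$, give every agent in layer $j$ the Hessian $O^{-j}H_0O^j$ and the linear term $O^{-j}b$. If layer $j-1$ holds $O^{-(j-1)}c$, then after multiplication by $\bm W$ layer $j$ holds $O^{-j}(Oc)$. By induction on the length of a word, every layer $j\ge k$ outputs $O^{-j}p(H_0,O)b$. These layers contain at least half of the agents, and $\norm\xs\le1$. Hence $\norm{p(H_0,O)}\le\sqrt2(S+1)\le3S$.

Identifying a complex space with a real space of twice the dimension gives the same bound for unitary $\Theta$.

Next let $O$ be unitary. The function $\zeta\mapsto\zeta^kp(H_0,O/\zeta)$ is a matrix polynomial of norm at most $3S$ on the unit circle. The maximum principle at $\zeta=1/\varrho$ gives $\norm{p(H_0,\varrho O)}\le3S\varrho^k$.

Finally, take a singular value decomposition $\Theta=O_1\diag(\zeta_1,\zeta_2,\dots)O_2$. As a polynomial in the $\zeta_j$, the matrix $p(H_0,\Theta)$ attains its largest norm over the polydisc $|\zeta_j|\le\varrho$ at a point where all $|\zeta_j|=\varrho$. At such a point $\Theta/\varrho$ is unitary.
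\end{proof}

For $v\in\R^n$ and $t\in\R$, let $W_t$ have entries $W_{ij}e^{t(v_j-v_i)}$. This exponential conjugation is the device of Davies~\cite{Dav}. The point of the second lemma is that $\norm{W_t}$ grows only to second order in $t$.

\begin{lemma}\label{lem:twist}
For every $\Delta$-regular network there are a vector $v$ with $\sum_iv_i=0$ and $\sum_iv_i^2=n$, a number $t_\G\in(0,1/\norm v_\infty]$, and $\beta>0$ such that
\[
\norm{W_t}\le e^{\beta t^2}\qquad\text{for }|t|\le t_\G .
\]
If $\G$ is undirected, one can take $\beta=75\gamma$. If it is also a Cayley graph of an abelian group, one can take $t_\G=1/17$ as well.
\end{lemma}
\begin{proof}
\emph{General networks.} Permute the rows and columns of $W$ separately to obtain a direct sum of blocks that cannot be split further. Each block is square and doubly stochastic, and has size at least $\Delta$. Its largest singular value is $1$. By Perron--Frobenius this singular value is simple, with constant singular vectors.

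The norm of the corresponding block of $W_t$ is therefore analytic near $t=0$. Its derivative there is the mean of $v$ over the block's columns minus the mean over its rows. We require all these derivatives and $\sum_iv_i$ to vanish. The derivative conditions are linearly dependent, so there are at most $n/\Delta<n$ independent conditions in total. A nonzero solution $v$ exists, and for it $\norm{W_t}=1+O(t^2)$.

\emph{Undirected networks.} Let $v$ be a normalized eigenvector with eigenvalue $\omega=1-\gamma$. Since $W$ has trace zero and $n\ge3$, we have $\omega\ge-1/2$. Put $\xi=(1-\omega)/(1+\omega)\in(0,3]$. For a random walk $I_0,I_1,I_2$ with matrix $W$, define
\[
Z=(1+\xi)(v_{I_2}-v_{I_1})-(1-\xi)(v_{I_1}-v_{I_0}).
\]
Writing $\E_j$ for expectation given $I_0=j$, we have $\E_jZ=v_j[(1-\omega)^2-\xi(1-\omega^2)]=0$.

The spectral radius of a nonnegative matrix $Y$ is at most $\max_j(Y\eta)_j/\eta_j$ for every positive vector $\eta$. Apply this to $Y=W_t^\top W_t$ and $\eta=\exp(t\xi v+t^2\chi)$, where $\chi\in\R^n$ is arbitrary:
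\begin{equation}\label{eq:schur}
\norm{W_t}^2\le\max_j\E_j\exp\big(tZ+t^2(\chi_{I_2}-\chi_{I_0})\big).
\end{equation}

A communicating class of $W^2$ is the whole vertex set or one side of a bipartition. If $I_0$ is uniform on a class, each step crosses a uniformly random edge, so the increment of $v$ has mean square $2\gamma$. Since $|1+\xi|+|1-\xi|\le6$, the class average of $\E_jZ^2$ is at most $72\gamma$. The range of $I-W^2$ consists of the vectors with mean zero on each class. We can thus choose $\chi$ such that
\[
(W^2\chi-\chi)_j+2\E_jZ^2\le144\gamma\qquad\text{for all }j.
\]
Using $e^x\le1+x+x^2$ for $|x|\le1$ in~\eqref{eq:schur}, we get, for all sufficiently small $|t|$,
\[
\norm{W_t}^2\le1+144\gamma t^2+8t^4\norm\chi_\infty^2\le e^{150\gamma t^2}.
\]

\emph{Abelian Cayley graphs.} Let $v$ be the real part of a character with eigenvalue $\omega$, multiplied by $1$ or $\sqrt2$ to normalize it. From every starting vertex, one step changes $v$ by at most $4\gamma$ in mean square. Hence $\E_jZ^2\le144\gamma$ for every $j$, and $|Z|\le12\sqrt2<17$. Take $\chi=0$ in~\eqref{eq:schur}.
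\end{proof}

We now prove the lower bounds. Take $v,t_\G,\beta$ from Lemma~\ref{lem:twist} and set $c_\G=t_\G/16$. Assume~\eqref{eq:range}, which implies $\kappa\ge256$. Let $p$ satisfy the hypothesis of Lemma~\ref{lem:ring}, and let $\err_p(\G)\le\eps$. Below, $\mathrm i$ is the imaginary unit.

\emph{Step 1: a family of planar instances on $\G$.}
Let $\mathsf R(\theta)$ be the rotation of the plane through $\theta$. For real $\phi$ set
\[
H_j(\phi)=\mathsf R(\phi v_j)\diag(1,\kappa)\mathsf R(-\phi v_j),\qquad b_j=(1,0)^\top .
\]
Let $F(\phi)$ be the first coordinate of the average output $\frac1n\sum_ju_j$. Rotating each agent's coordinates gives
\begin{equation}\label{eq:F}
F(\phi)=\frac1n\,c(\phi)^\top p\big(H_0,\Theta(\phi)\big)\,c(\phi),
\end{equation}
where $H_0=I_n\otimes\diag(1,\kappa)$, $c_j(\phi)=\mathsf R(-\phi v_j)b_j$, and $\Theta(\phi)$ has blocks $W_{ij}\mathsf R(\phi(v_j-v_i))$. Formula~\eqref{eq:F} extends $F$ to an entire function.

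The matrices $\mathsf R(\theta)$ have a common orthonormal eigenbasis, with eigenvalues $e^{\pm\mathrm i\theta}$. For $t=\Imag\phi\in[0,t_\G]$ it follows that
\[
\norm{\Theta(\phi)}=\max\{\norm{W_t},\norm{W_{-t}}\}\le e^{\beta t^2},\qquad\norm{c(\phi)}^2\le e^2n .
\]
Lemma~\ref{lem:ring} therefore gives
\begin{equation}\label{eq:Fbound}
|F(\phi)|\le3e^2S\,e^{k\beta t^2}.
\end{equation}

\emph{Step 2: the exact solution has a nearby pole.}
Let $\bar H=\frac1n\sum_jH_j$. For real $\phi$, the first coordinate of $\xs$ is $\bar H_{22}/\det\bar H$. Direct calculation gives
\[
\bar H_{22}=\frac{\kappa+1}2+\frac{\kappa-1}{2n}\sum_j\cos(2\phi v_j),\qquad
\det\bar H=\kappa+\frac{(\kappa-1)^2}{2n^2}\sum_{i,j}\sin^2\big(\phi(v_i-v_j)\big).
\]
Since $\sum_{i,j}(v_i-v_j)^2=2n^2$, we have $\det\bar H(\mathrm it)\le\kappa-(\kappa-1)^2t^2$. So the determinant vanishes at a point $\mathrm i\psi$ with
\[
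0<\psi\le\frac{\sqrt\kappa}{\kappa-1}\le\frac2{\sqrt\kappa}.
\]
At this point $\bar H_{22}\ge\kappa$.

For $t=\Imag\phi\in[0,t_\G]$, we have $|\bar H_{22}|\le e^2\kappa$. Moreover, the inequalities $|\sin\zeta|\le|\zeta|e^{|\Imag\zeta|}$ and $1+|\phi/\psi|^2\le|\phi/\psi+\mathrm i|^2$ give
\begin{equation}\label{eq:det}
|\det\bar H(\phi)|\le\kappa\,e^{4t\norm v_\infty}\,|\phi/\psi+\mathrm i|^2 .
\end{equation}

\emph{Step 3: three lines.}
Define
\[
\Phi(\phi)=\frac{F(\phi)\det\bar H(\phi)-\bar H_{22}(\phi)}{\kappa\,(\phi/\psi+\mathrm i)^2}.
\]
This function is holomorphic on a neighborhood of the closed upper half-plane. The accuracy of $p$ on $\G$, Step 2 and~\eqref{eq:Fbound} give
\begin{gather*}
|\Phi(\phi)|\le\eps\quad(\phi\in\R),\qquad|\Phi(\mathrm i\psi)|\ge\tfrac14,\\
|\Phi(\phi)|\le e^8S\,e^{k\beta t^2}\quad(0\le t=\Imag\phi\le t_\G).
\end{gather*}

Put $\ell=\log(1/\eps)\ge4$, $\ell'=\log(S/\eps)\ge\ell$ and $L=8\ell'/\ell$. By~\eqref{eq:range}, $L\psi\le t_\G$. Hadamard's three-lines theorem on the strip $0\le\Imag\phi\le L\psi$ yields
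\[
\tfrac14\le\eps^{1-1/L}\big(e^8S\,e^{k\beta L^2\psi^2}\big)^{1/L}.
\]
Taking logarithms,
\[
k\beta L^2\psi^2\ge L(\ell-\log4)-8-\ell'\ge4\ell'-2\ell'-\ell'=\ell' .
\]
Since $\psi^2\le4/\kappa$, we conclude that
\[
k\ge\frac{\kappa}{256\,\beta}\cdot\frac{\ell^2}{\ell'} .
\]
This proves both lower bounds, with $c_1=1/19200$ in the undirected case.\qed

\subsection{Proof of the Upper Bound in Theorem~\ref{th:trade}}

We use the dual gradient iteration and Chebyshev acceleration, both of which are standard; see~\cite{Sca}. The trade-off comes from accelerating only a \emph{power} of the iteration. Let
\[
\bm M=I-\tfrac12\bm H^{-1}(I-\bm W),\qquad\norm x_{\bm H}^2=\ip x{\bm Hx}\ge\norm x^2 .
\]
On any regular network $\norm{\bm W}=1$, so $\norm{(I-\bm W)x}^2\le2\ip x{(I-\bm W)x}$. Therefore
\[
\norm{\bm Mx}_{\bm H}^2\le\norm x_{\bm H}^2-\ip x{(I-\bm W)x}+\tfrac14\norm{(I-\bm W)x}^2\le\norm x_{\bm H}^2 .
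\]
The matrix $\bm M$ fixes every consensus vector $\bm1\otimes c$.

On the undirected network $\G$, the matrix $\bm M$ is self-adjoint and positive semidefinite in the $\bm H$-inner product. If $x$ is $\bm H$-orthogonal to the consensus vectors, then
\[
\ip x{(I-\bm W)x}\ge\gamma\min_c\norm{x-\bm1\otimes c}^2\ge\frac\gamma\kappa\norm x_{\bm H}^2 .
\]
So on this subspace the spectrum of $\bm M$ lies in $[0,1-\delta]$, where $\delta=\gamma/(2\kappa)$.

The $\bm H$-orthogonal projection of $\bm H^{-1}\bm b$ onto the consensus vectors is $\bm1\otimes\xs$, and $\norm{\bm H^{-1}\bm b}_{\bm H}^2\le n$. Let $q$ be a real polynomial with $q(1)=1$. Then $p=q(\bm M)\bm H^{-1}$ is a linear method with $\deg q$ rounds, and
\[
\err_p(\G)\le\max_{[0,1-\delta]}|q|,\qquad\err_p(\G')\le\norm q_1\quad\text{for every regular }\G',
\]
where $\norm q_1$ is the sum of the absolute values of the coefficients.

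If $\log S\le\ell$, take $q(\zeta)=\zeta^{\lceil\ell/\delta\rceil}$. Since $\ell'\le2\ell$, its degree has the required order.

If $\log S>\ell$, let $T_m$ be the Chebyshev polynomial of degree $m$ and set
\[
m=\lfloor\log S\rfloor,\qquad l=\Big\lceil\frac{2\ell^2}{\delta m^2}\Big\rceil,\qquad a=(1-\delta)^{-l},\qquad q(\zeta)=\frac{T_m(a\zeta^l)}{T_m(a)} .
\]
The nonzero coefficients of $T_m$ alternate in sign, and $T_m(a)\ge a^m$. Hence
\[
\norm q_1=\frac{|T_m(\mathrm ia)|}{T_m(a)}\le(1+\sqrt2)^m\le S .
\]
Also $a\ge e^{l\delta}\ge\cosh\sqrt{2l\delta}$. So on $[0,1-\delta]$ we have $|q|\le2e^{-m\sqrt{2l\delta}}\le2e^{-2\ell}\le\eps$.

The degree of $q$ is $ml\le m+2\ell^2/(\delta m)$. We have $3\ell'/8\le m\le\ell'$, and~\eqref{eq:range} gives $\ell'\le\kappa\ell^2/\ell'$. Thus $ml\le C(\kappa/\gamma)\ell^2/\ell'$.\qed

\subsection{Proof of Corollaries~\ref{cor:opt} and~\ref{cor:acc}}

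In Corollary~\ref{cor:opt}, we have $\ell\le\ell'\le2\ell$, so~\eqref{eq:range} holds and Theorem~\ref{th:trade} gives the order of $k^\star$. By Theorem~\ref{th:adp}(a), ADP has error at most $3$ on every network. By Theorem~\ref{th:adp}(c), it has error $\eps$ on $\G$ after $O((\kappa/\gamma)\log(\kappa/\eps))$ rounds, and $\log(\kappa/\eps)\le2\ell$.

For Corollary~\ref{cor:acc}, suppose that the error on the ring is at most $S=\eps^{1-c\sqrt\kappa}$. Then~\eqref{eq:range} holds, and $k\ge c_1\sqrt\kappa\,\ell/(c\gamma)\ge2A\sqrt\kappa\,\ell/\gamma$. Since $\gamma\le2$, this contradicts the assumed bound on $k$.\qed

\subsection{Proof of Theorem~\ref{th:fixed}}

We use the following consequence of the Berger--Wang theorem~\cite{BW}. Suppose that $\theta<1$ and that, for every $N$, each product of $N$ members of a bounded set of matrices has spectral radius at most $\theta^N$. Then these products tend to zero uniformly as $N\to\infty$.

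Assume that the iteration matrix has spectral radius at most one for every instance on every layered ring. We show that the error on layered rings then grows subexponentially in $k$, uniformly in the size of the ring. All Hessians in this proof have eigenvalues in $\{1,\kappa\}$.

\emph{Step 1: transfer from layer to layer.}
Give every agent the scalar Hessian $h$. States that sum to zero on each layer are annihilated by $W$, and nonzero such states exist because $\Delta\ge2$. So $\mathsf A(h)$ has spectral radius at most one. For $|\zeta|>1$ we may therefore define
\[
\mathsf T_\zeta(h)=(\zeta I-\mathsf A(h))^{-1}\mathsf B(h).
\]

Fix Hessians $H_1,\dots,H_N$ of the same dimension and put $Y(\zeta)=\mathsf T_\zeta(H_N)\cdots\mathsf T_\zeta(H_1)$. For $|\omega|=1$, consider the map
\[
s_j\mapsto\mathsf A(H_j)s_j+\mathsf B(H_j)s_{j-1}\quad(1\le j\le N),\qquad s_0=\bar\omega s_N.
\]
If $\omega$ is a root of unity, this map is a restriction of the iteration on a ring that repeats the Hessians periodically. By continuity, its spectral radius is at most one for every $|\omega|=1$. If $\omega$ were an eigenvalue of $Y(\zeta)$, then $\zeta$ would be an eigenvalue of this map. Thus $Y(\zeta)$ has no eigenvalue on the unit circle when $|\zeta|>1$. Since $Y(\zeta)\to0$ as $\zeta\to\infty$, its spectral radius is less than one throughout this connected region.

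The matrix $\zeta^NY(\zeta)$ is holomorphic for $|\zeta|>1$, including at infinity. By the maximum principle, the traces of all its powers are bounded in modulus by its dimension. Therefore $Y(\zeta)$ has spectral radius at most $|\zeta|^{-N}$.

The same bound holds for complex Hermitian $H_j$. Indeed, the real form of $H_j$ is symmetric and is equivalent to $H_j\oplus\overline{H_j}$ under a fixed unitary change of basis. By Berger--Wang, for fixed $\zeta$ and fixed dimension, all long products of the matrices $\mathsf T_\zeta(H)$ tend to zero.

\emph{Step 2: a common Euclidean norm.}
Fix $|\zeta|>1$ and write $\mathsf T_1=\mathsf T_\zeta(1)$ and $\mathsf T_2=\mathsf T_\zeta(\kappa)$. We claim that some Hermitian $\Omega\succ0$ satisfies $\mathsf T_j^*\Omega\mathsf T_j\prec\Omega$ for $j=1,2$.

If not, the subspace of triples $(\Omega,\Omega-\mathsf T_1^*\Omega\mathsf T_1,\Omega-\mathsf T_2^*\Omega\mathsf T_2)$ misses the cone of positive definite triples. Separation gives $X_1,X_2\succeq0$ with $X_1+X_2\ne0$ and
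\[
\mathsf T_1X_1\mathsf T_1^*+\mathsf T_2X_2\mathsf T_2^*\succeq X_1+X_2 .
\]
View a state in dimension $2m$ as a matrix $s\in\C^{m\times2m}$, and suppose that $ss^*\succeq X_1+X_2$. Then $s=[X_1^{1/2},\,(ss^*-X_1)^{1/2}]\,O$ for a unitary $O$, because the two sides have the same Gram matrix. So there is an orthogonal projection $\Pi$ with $s\Pi s^*=X_1$ and $s(I-\Pi)s^*\succeq X_2$.

The matrix $s'=\mathsf T_1s\Pi+\mathsf T_2s(I-\Pi)$ is the image of $s$ under $\mathsf T_\zeta(H)$ for a Hermitian $H$ with eigenvalues in $\{1,\kappa\}$. It again satisfies $s's'^*\succeq X_1+X_2$. Repeating this construction gives products that do not tend to zero, contrary to Step 1.

\emph{Step 3: uniform growth.}
Write the iteration matrix on a layered ring as $\bm A+\bm B\bm W$, where $\bm W$ now acts on states. In the norm defined by $I_n\otimes\Omega\otimes I_d$, the matrix $\bm W$ has norm one. In the same norm, $(\zeta I-\bm A)^{-1}\bm B$ has norm less than one, uniformly over rings, dimensions and Hessians. A Neumann series therefore bounds $(\zeta I-\bm A-\bm B\bm W)^{-1}$ uniformly.

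The same $\Omega$ works in a neighborhood of $\zeta$. By compactness, the resolvent is uniformly bounded in the ordinary norm on each circle $|\zeta|=1+\eta$ with $\eta>0$. Cauchy's formula gives $\norm{(\bm A+\bm B\bm W)^k}\le C_\eta(1+\eta)^k$. Hence the error of~\eqref{eq:fixed} on $\Ring_{2k+4}$ after $k$ rounds is at most $e^{o(k)}$.

For large $k$, we may now apply Theorem~\ref{th:trade} with $\log(1/\eps)=\rho k-O(1)$ and $S=1/\eps$. It gives $k\ge c_1\kappa(\rho k-O(1))/(2\gamma)$. So $\rho\le2\gamma/(c_1\kappa)$, a contradiction.\qed

\section{Conclusion}\label{sec:concl}

The communication model of AGP supports an exact, linearly convergent method that needs no tuning to the network. For large $\kappa$, it does not support a linear method that is both accelerated on a regular network and stable on all networks of the same degree. On undirected regular graphs, Theorem~\ref{th:trade} gives the exchange rate between these two goals throughout the range~\eqref{eq:range}.

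The results have three limits. First, the lower bound concerns the linear methods of Definition~\ref{def:lin}. It does not constrain methods that are retuned for each network, or that use identifiers, line searches, quasi-Newton updates or nonlinear safeguards. Second, the exact dependence on the graph is determined only when the graph on which speed is measured is undirected and regular. Third, we do not claim that the dependence on $\tau$ and $B$ in Theorem~\ref{th:adp}(b) is optimal. It would be interesting to know whether ADP converges on regular networks in time of order $\tau\kappa/\gamma$, up to logarithms, under every schedule allowed by Assumption~\ref{as:comm}.

\end{document}
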